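\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Logarithms of ratios of order statistics in heterogeneous samples\\ and finite-sample lower confidence bounds for the tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\xi$ be a positive random variable whose logarithm has a log-concave density, as in the Pareto, Fr\'echet, log-logistic and Hill-horror models. We consider independent positive observations whose distributions may all be different, assuming only that each has quantile ratios at least as large as those of $\xi$. We prove that, for every sample size, the absolute log-ratios of all order statistics to any fixed one are jointly stochastically larger than in an i.i.d.\ sample from $\xi$. This covers every ratio of two order statistics, and the Hill and t-Hill estimators. If the observations are rescaled copies of $\xi$, the whole vector of consecutive ratios is stochastically increasing in the ratios of the ordered scales. Among densities that are continuous and positive on an interval and zero elsewhere, log-concavity is necessary for either statement to hold at all sample sizes. In the four models above, lower confidence bounds for the tail index obtained from the exact i.i.d.\ laws of these statistics therefore keep their level under arbitrary scales, fixed or random, provided the scales are independent of the noise.
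\end{abstract}

\section{HISTORY OF THE PROBLEM}

Ratios of order statistics have been the basic tool for estimating the index $\alpha$ of a regularly varying tail since Hill (1975) \cite{Hill}. The t-Hill estimator of Fabi\'an and Stehl\'ik (2009) \cite{FS} is built from the same ratios. Jordanova and Stehl\'ik (2019) \cite{JS} use a single ratio of two central order statistics. They find its exact law for Pareto samples, emphasize its usefulness for small samples, and suggest the same approach for the Fr\'echet, log-logistic and Hill-horror families.

An exact law of this kind presupposes identically distributed observations. So do the non-asymptotic bounds of Boucheron and Thomas (2015) \cite{BT} and of Lederer, Sabourin and Taheri (2025) \cite{LST}. Incomes, insurance claims and returns, however, rarely share a common scale. The theory for heterogeneous extremes, due to Einmahl, de Haan and Zhou (2016) \cite{EHZ} and Einmahl and He (2023) \cite{EH}, is asymptotic. We ask what remains of the exact small-sample theory when every observation has its own distribution.

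Several comparisons of finite samples are known. Two i.i.d.\ samples are compared by the quantile transform; see Barlow and Proschan (1966) \cite{BP} and Bartoszewicz (1986) \cite{Bar}. Exponential variables with unequal rates can be compared with an i.i.d.\ sample having the average rate; see Pledger and Proschan (1971) \cite{PP} and Kochar and Korwar (1996) \cite{KK}. Convex symmetric statistics, such as the range, are treated under unequal locations by Mudholkar (1966) \cite{Mud} and Marshall and Olkin (1974) \cite{MO}. For shifted Gaussian variables, monotonicity of the spacings follows from the comparison theory of competing Brownian particles; see Sarantsev (2019) \cite{Sar}.

These methods do not reach a general ratio in a general heterogeneous sample. There is no common quantile transform, and the difference of two central order statistics is not convex. Nor can one replace the observations one at a time, since stretching one of them may bring it closer to the others.

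We show that the i.i.d.\ sample is nevertheless extremal whenever the logarithm of the reference variable has a log-concave density. Theorem 1, the main result, turns inequalities between the quantile ratios of the individual distributions into stochastic inequalities between the ratios in the pooled sample. Theorem 2 gives a simultaneous bound for all consecutive ratios. Theorem 3 shows that in a scale model more heterogeneity produces larger ratios, and Theorem 4 is a converse. To our knowledge Theorems 1--3 are new apart from special cases such as those above and the Pareto reference, for which lack of memory is available. Section 3 derives the confidence bounds.

For a vector $X=(X_1,\dots,X_n)$, $n\ge2$, of positive random variables (r.vs.) we write $X_{(1,n)}\le\dots\le X_{(n,n)}$ for the order statistics. The vector $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$ consists of independent copies of a positive r.v.\ $\xi$. Our standing condition is
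\begin{equation}\tag{L}
\log\xi\ \text{ has a log-concave density.}
\end{equation}
A positive r.v.\ $Z$ is larger than $\xi$ in the \emph{star order}, $Z\ge_*\xi$, if the quantile functions satisfy
$$\frac{F_Z^\leftarrow(q)}{F_Z^\leftarrow(p)}\ \ge\ \frac{F_\xi^\leftarrow(q)}{F_\xi^\leftarrow(p)},\qquad 0<p<q<1 .$$
This places no restriction on the scale of $Z$. For example, $\delta\xi^\gamma\ge_*\xi$ for all $\delta>0$ and $\gamma\ge1$.

For random vectors, $U\ge_{st}V$ means that $\E\Phi(U)\ge\E\Phi(V)$ for all bounded Borel functions $\Phi$ that are nondecreasing in each coordinate. It suffices to check continuous $\Phi$ (see \cite{MS}) and hence, by smoothing, continuously differentiable $\Phi$ with bounded gradient.

The statistics we study are
$$R_{i,j}(X)=\log\frac{X_{(j,n)}}{X_{(i,n)}},\qquad
D_i(X)=\big(|R_{i,j}(X)|\big)_{j\ne i},\qquad
S(X)=\big(R_{r,r+1}(X)\big)_{r=1}^{n-1}.$$
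The estimator of $1/\alpha$ in \cite{JS} is $Q_{k,s}=R_{k,ks}/(H_{ks-1}-H_{k-1})$, where $n=(s+1)k-1$, $s\ge2$, and $H_m$ is the $m$-th harmonic number. It is a nondecreasing function of $D_k$. The Hill and t-Hill estimators,
$$\frac1k\sum_{j>n-k}R_{n-k,j}\qquad\text{and}\qquad
\Big(\frac1k\sum_{j>n-k}e^{-R_{n-k,j}}\Big)^{-1}-1,$$
are nondecreasing functions of $D_{n-k}$.

\section{GENERAL RESULTS}

At the level of populations, the role of (L) was found by Lewis and Thompson (1981) \cite{LT}; see also Droste and Wefelmeyer (1985) \cite{DW}. We recall their result for comparison. Our proofs do not use it.

\medskip\noindent{\bf Lewis--Thompson theorem.} A non-degenerate positive r.v.\ $\xi$ satisfies $\sigma\xi\ge_*\xi$ for every positive r.v.\ $\sigma$ independent of $\xi$ if and only if (L) holds.
\medskip

We work on the logarithmic scale. Let $G$ and $g$ be the cumulative distribution function (c.d.f.) and the density of $\eps_a=\log\xi_a$. Under (L) we may take $g$ continuous and positive on an open interval $J$ and zero elsewhere. Put $G^\leftarrow(0)=\inf J$ and $G^\leftarrow(1)=\sup J$. Log-concavity enters through the inequality
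\begin{equation}\label{pf}
g(x+s)\,g(x'+s')\le g(x+s')\,g(x'+s),\qquad x\le x',\quad s\le s'.
\end{equation}

Suppose that $X_1,\dots,X_n$ are independent and $X_a\ge_*\xi$. Let $G_a$ be the c.d.f.\ of $Y_a=\log X_a$. We may assume that $Y_a=T_a(\eps_a)$, where $T_a=G_a^\leftarrow\circ G$. The star order says that $T_a(x)-x$ is nondecreasing on $J$. In particular $T_a$ is strictly increasing, $G_a$ is continuous, and almost surely there are no ties. Define
$$z_a(y)=\sup\{x\in J:\ T_a(x)\le y\},\qquad \sup\emptyset=\inf J .$$
This number is finite, because $T_a$ is unbounded on each side on which $J$ is unbounded. Also $z_a(y)=G^\leftarrow(G_a(y))$. For $x\in J$ with $x\ne z_a(y)$,
\begin{equation}\label{stretch}
\frac{T_a(x)-y}{x-z_a(y)}\ge1 .
\end{equation}
Indeed, if $z_a(y)<x'<x$, then $T_a(x)-y\ge T_a(x)-T_a(x')\ge x-x'$, and we let $x'\downarrow z_a(y)$. The case $x<z_a(y)$ is symmetric. It follows that
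\begin{equation}\label{lip}
z_a(y+t)\le z_a(y)+t,\qquad t\ge0,
\end{equation}
since a point $x$ with $z_a(y)+t<x<z_a(y+t)$ would satisfy both $T_a(x)>y+t$ and $T_a(x)<y+t$.

The idea of the proof is to regard $y\mapsto(G_1(y),\dots,G_n(y))$ as a monotone path through the unit cube. Identical distributions correspond to the diagonal. The next lemma gives a class of path integrals that are smallest on the diagonal. Its proof uses adjacent interchanges, a device familiar from scheduling theory.

\medskip\noindent{\bf Lemma 1.} Let $W:[0,1]^{n-1}\to\mathbb R$ be continuous, symmetric, and convex in each variable separately. Then, for any continuous c.d.fs.\ $G_1,\dots,G_n$,
\begin{equation}\label{path}
\sum_{a=1}^n\int W\big((G_b(y))_{b\ne a}\big)\,dG_a(y)\ \ge\ n\int_0^1W(u,\dots,u)\,du .
\end{equation}

\noindent{\bf Proof:} Fix an integer $N\ge1$. Consider lattice paths from $(0,\dots,0)$ to $(1,\dots,1)$ made of the steps $(a,l)$, $1\le a\le n$, $0\le l<N$. The step $(a,l)$ raises coordinate $a$ from $l/N$ to $(l+1)/N$, and we call $l$ its level. Its cost is $1/N$ times the value of $W$ at the other $n-1$ coordinates. The cost of a path is the sum of the costs of its steps.

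Suppose that $(a,l)$ is immediately followed by $(b,m)$ with $m<l$. Then $a\ne b$, so the two steps can be exchanged, and no other step changes its cost. Let $w(\cdot)$ denote $W$ as a function of one variable, the other $n-2$ being fixed at the current coordinates with indices outside $\{a,b\}$. By symmetry, $N$ times the cost of the two steps is
$$w\Big(\frac mN\Big)+w\Big(\frac{l+1}N\Big)\ \text{ before the exchange},\qquad
w\Big(\frac lN\Big)+w\Big(\frac{m+1}N\Big)\ \text{ after it}.$$
Since $w$ is convex and $m<l$, the exchange does not increase the cost. After finitely many exchanges the steps are sorted by level. During a step of level $l$ in a sorted path, all coordinates lie in $[l/N,(l+1)/N]$. By uniform continuity, the cost of a sorted path therefore tends to the right-hand side of (\ref{path}) as $N\to\infty$.

It remains to find paths whose cost tends to the left-hand side. Put $y_{a,l}=G_a^\leftarrow((l+\frac12)/N)$. These numbers increase strictly in $l$. Take the steps in increasing order of $y_{a,l}$, breaking ties arbitrarily. When the step $(a,l)$ is taken, coordinate $b\neq a$ differs from $G_b(y_{a,l})$ by at most $1/N$. Hence the cost is
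$$\sum_{a=1}^n\frac1N\sum_{l=0}^{N-1}W\big((G_b(y_{a,l}))_{b\ne a}\big)+o(1).$$
The inner sum is a Riemann sum of $p\mapsto W\big((G_b(G_a^\leftarrow(p)))_{b\ne a}\big)$. This function is bounded and has at most countably many discontinuities. The sum thus converges to its integral over $(0,1)$, which is the $a$-th term in (\ref{path}). \hfill Q.E.D.

\medskip
We can now prove the main result. The observations themselves need not satisfy (L), and their distributions need not be ordered or related to one another.

\medskip\noindent{\bf Theorem 1.} Assume (L). Let $X_1,\dots,X_n$ be independent, with $X_a\ge_*\xi$ for every $a$. Then
$$D_i(X)\ \ge_{st}\ D_i(\boldsymbol\xi),\qquad i=1,\dots,n .$$
In particular, for all $1\le i<j\le n$ and $x\ge1$,
\begin{equation}\label{main}
P\Big(\frac{X_{(j,n)}}{X_{(i,n)}}\le x\Big)\ \le\ P\Big(\frac{\xi_{(j,n)}}{\xi_{(i,n)}}\le x\Big).
\end{equation}

\noindent{\bf Proof:} Let $\Phi$ be bounded, continuous and nondecreasing. By truncating its arguments at a constant that later tends to infinity, we may assume that $\Phi$ is continuous on $[0,\infty]^{n-1}$. For $x\in[-\infty,\infty]^{n-1}$ with ordered coordinates $x_{(1)}\le\dots\le x_{(n-1)}$ put
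$$\varphi(x)=\begin{cases}\Phi(|x_{(1)}|,\dots,|x_{(n-1)}|),&\text{if exactly $i-1$ coordinates are negative},\\ 0,&\text{otherwise}.\end{cases}$$
The function $\varphi$ is bounded and symmetric, and it is continuous off the coordinate hyperplanes. When the signs of the coordinates are fixed, it is nondecreasing in each $|x_b|$. Define
$$W(u)=\E\,\varphi\big(\eps_1-G^\leftarrow(u_1),\dots,\eps_{n-1}-G^\leftarrow(u_{n-1})\big),\qquad u\in[0,1]^{n-1}.$$
Then $W$ is symmetric, and it is continuous by dominated convergence.

Almost surely exactly one $Y_a$ has rank $i$, so
$$\Phi(D_i(X))=\sum_{a=1}^n\varphi\big((Y_b-Y_a)_{b\ne a}\big).$$
For fixed $y$, inequality (\ref{stretch}) shows that almost surely $Y_b-y$ has the same sign as $\eps_b-G^\leftarrow(G_b(y))$, and at least the same modulus. By independence,
\begin{align}
\E\Phi(D_i(X))&=\sum_{a=1}^n\int\E\,\varphi\big((Y_b-y)_{b\ne a}\big)\,dG_a(y)\notag\\
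&\ge\sum_{a=1}^n\int W\big((G_b(y))_{b\ne a}\big)\,dG_a(y).\label{reduce}
\end{align}
For $X=\boldsymbol\xi$ there is equality in (\ref{reduce}), which gives
$$\E\Phi(D_i(\boldsymbol\xi))=n\int_0^1W(u,\dots,u)\,du .$$
By Lemma 1, it only remains to show that $W$ is convex in $u_1$.

Fix $u_2,\dots,u_{n-1}$ and condition on $\eps_2,\dots,\eps_{n-1}$. As a function of its first argument, $\varphi$ becomes a bounded function $\psi$. This function is continuous and nonincreasing on $(-\infty,0)$, and continuous and nondecreasing on $(0,\infty)$. Its jump at $0$ may have either sign. Hence there are real numbers $A,B$ and finite positive measures $\nu_+,\nu_-$ on $(0,\infty)$ such that, for $x\ne0$,
$$\psi(x)=A+B\,\mathbf 1_{\{x>0\}}+\int\mathbf 1_{\{x>t\}}\,\nu_+(dt)+\int\mathbf 1_{\{x<-t\}}\,\nu_-(dt).$$
For $u\in(0,1)$ and $z=G^\leftarrow(u)$ we obtain
$$\E\,\psi(\eps_1-z)=A+B(1-u)+\int\big[1-G(z+t)\big]\,\nu_+(dt)+\int G(z-t)\,\nu_-(dt).$$
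Thus the jump contributes only a term that is linear in $u$. The two integrands are locally absolutely continuous in $u$, with derivatives
$$-\frac{g(z+t)}{g(z)}\qquad\text{and}\qquad\frac{g(z-t)}{g(z)} .$$
By (\ref{pf}) both derivatives are nondecreasing in $z\in J$, so both integrands are convex in $u$. Averaging over $\eps_2,\dots,\eps_{n-1}$ shows that $W$ is convex in $u_1$ on $(0,1)$, and by continuity on $[0,1]$. \hfill Q.E.D.

\medskip
The bound is attained at $X=\boldsymbol\xi$, so it is the best possible for every $n$, $i$, $j$ and $x$. Theorem 1 measures all ratios from one order statistic. The next theorem treats all consecutive ratios at once.

\medskip\noindent{\bf Theorem 2.} Under the assumptions of Theorem 1, for all $t_1,\dots,t_{n-1}\ge0$,
$$P\big(R_{r,r+1}(X)>t_r\text{ for all }r\big)\ \ge\ P\big(R_{r,r+1}(\boldsymbol\xi)>t_r\text{ for all }r\big).$$

\noindent{\bf Proof:} For $1\le r\le m\le n$ put $s_{m,r}=t_{n-m+1}+\dots+t_{n-m+r-1}$, so that $s_{m,1}=0$. For $x,z\in\mathbb R^m$ define
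$$M_m(x)=\min_\pi\prod_{r=1}^m g(x_{\pi(r)}+s_{m,r}),\qquad V_m(z)=\int_{\{x>z\}}M_m(x)\,dx .$$
The minimum is over all permutations. Inequalities between vectors, and sums of a vector and a number, are understood coordinatewise. The function $M_m$ vanishes outside $J^m$, since any coordinate can be placed first. Restricting the minimum to $\pi(1)=a$ gives, for $m\ge2$ and $t=t_{n-m+1}$,
\begin{equation}\label{Mrec}
M_m(x)\le g(x_a)\,M_{m-1}\big((x_b+t)_{b\ne a}\big).
\end{equation}

Let $C$ be a set of $m$ indices. Denote by $p(C,y)$ the probability that all $Y_b$, $b\in C$, exceed $y$ and that their successive spacings exceed $t_{n-m+1},\dots,t_{n-1}$. We claim that
\begin{equation}\label{ind}
p(C,y)\ge V_m\big((z_b(y))_{b\in C}\big),\qquad y\in\mathbb R.
\end{equation}
For $C=\{b\}$ both sides equal $1-G_b(y)$. For $m\ge2$, split the event according to the smallest observation. The induction hypothesis, (\ref{lip}) and the monotonicity of $V_{m-1}$ give
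\begin{align*}
p(C,y)&=\sum_{a\in C}\int_y^\infty p(C\setminus\{a\},v+t)\,dG_a(v)\\
&\ge\sum_{a\in C}\int_y^\infty V_{m-1}\big((z_b(v)+t)_{b\in C\setminus\{a\}}\big)\,dG_a(v).
\end{align*}
Substitute $v=T_a(x_a)$, shift the integration variables in $V_{m-1}$ by $t$, and apply (\ref{Mrec}). The $a$-th term is then at least the integral of $M_m$ over
$$\{x\in J^C:\ y<T_a(x_a)<T_b(x_b)\text{ for all }b\in C\setminus\{a\}\}.$$
Up to null sets, these regions partition $\{x\in J^C: x_b>z_b(y)\text{ for all }b\in C\}$. This proves (\ref{ind}).

Take $m=n$ and let $y\to-\infty$, so that $z_b(y)\downarrow\inf J$. The left-hand side in the theorem is therefore at least $\int M_n$. By (\ref{pf}), the minimum defining $M_n(x)$ is attained by the permutation that arranges $x$ in increasing order. Hence
$$\int M_n(x)\,dx=n!\int_{x_1<\dots<x_n}\prod_{r=1}^ng(x_r+s_{n,r})\,dx .$$
After the substitution $y_r=x_r+s_{n,r}$ this is the right-hand side in the theorem. \hfill Q.E.D.

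\medskip
When the observations differ only in scale, we obtain the full joint stochastic order, and we can also compare two heterogeneous samples with each other. The pairing of permutations in the proof is classical in ranking problems; see Hollander, Proschan and Sethuraman (1977) \cite{HPS}.

\medskip\noindent{\bf Theorem 3.} Assume (L). Let $\delta_1,\dots,\delta_n$ and $\delta_1',\dots,\delta_n'$ be positive numbers with
$$1\le\frac{\delta_{a+1}}{\delta_a}\le\frac{\delta'_{a+1}}{\delta'_a},\qquad a=1,\dots,n-1 .$$
Then $S(\delta_1'\xi_1,\dots,\delta_n'\xi_n)\ge_{st}S(\delta_1\xi_1,\dots,\delta_n\xi_n)$.

\medskip\noindent{\bf Proof:} Put $d_a=\log(\delta_a'/\delta_a)$ and $\mu_a=\mu_a(t)=\log\delta_a+td_a$, $0\le t\le1$. Both $d_a$ and $\mu_a$ are nondecreasing in $a$. Let $\Phi$ be bounded, nondecreasing and continuously differentiable with bounded gradient. Let $h(t)$ be the expectation of $\Phi$ evaluated at the spacings of $\mu_1+\eps_1,\dots,\mu_n+\eps_n$.

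These spacings are Lipschitz in $t$ with a non-random constant, and for fixed $t$ there are almost surely no ties. We may therefore differentiate under the expectation:
$$h'(t)=\sum_{r=1}^{n-1}\int_{y_1<\dots<y_n}\partial_r\Phi(y_2-y_1,\dots,y_n-y_{n-1})\,K_r(y)\,dy,$$
where
$$K_r(y)=\sum_\pi\big(d_{\pi(r+1)}-d_{\pi(r)}\big)\prod_{l=1}^ng(y_l-\mu_{\pi(l)}).$$
Pair each permutation having $\pi(r)=a<b=\pi(r+1)$ with the one in which these two values are exchanged. Up to a nonnegative factor, the pair contributes
$$(d_b-d_a)\big[g(y_r-\mu_a)\,g(y_{r+1}-\mu_b)-g(y_r-\mu_b)\,g(y_{r+1}-\mu_a)\big].$$
This is nonnegative by (\ref{pf}) with $s=-\mu_b$ and $s'=-\mu_a$. Hence $h'\ge0$ and $h(1)\ge h(0)$. \hfill Q.E.D.

\medskip
The bounds given by the i.i.d.\ sample do not involve the individual distributions, so they survive mixing. This brings in dependent data, for instance stochastic volatility with long memory or without stationarity.

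\medskip\noindent{\bf Corollary 1.} Assume (L).
\begin{description}
\item[i)] Theorems 1 and 2 remain true if, conditionally on some $\sigma$-field, the $X_a$ are independent and each conditional law is larger than that of $\xi$ in the star order.
\item[ii)] If $(\sigma_1,\dots,\sigma_n)$ is any positive random vector independent of $\boldsymbol\xi$, then $S(\sigma_1\xi_1,\dots,\sigma_n\xi_n)\ge_{st}S(\boldsymbol\xi)$.
\end{description}

\noindent{\bf Proof:} For i), apply the theorems conditionally and take expectations. For ii), condition on the scales, relabel them in increasing order, and apply Theorem 3 with $\delta_a=1$ and $\delta_a'=\sigma_a$. \hfill Q.E.D.

\medskip
The theorems are not confined to heavy tails. Rogozin (1987) \cite{Rog} showed that, among bounded densities, uniform ones maximize the supremum of the density of a sum. The following is a counterpart for spacings.

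\medskip\noindent{\bf Corollary 2.} Let $Y_1,\dots,Y_n$ be independent real r.vs.\ with densities bounded by $1$. For $i<j$ let $B$ have the Beta$(j-i,\,n-j+i+1)$ distribution. Then, for $t\ge0$,
\begin{gather*}
P(Y_{(j,n)}-Y_{(i,n)}\le t)\le P(B\le t),\\
P\big(\min_{a\ne b}|Y_a-Y_b|>t\big)\ge\big(1-(n-1)t\big)_+^n .
\end{gather*}

\noindent{\bf Proof:} We have $G_a^\leftarrow(q)-G_a^\leftarrow(p)\ge q-p$, so $e^{Y_a}\ge_*e^U$ with $U$ uniform on $(0,1)$. The right-hand sides are the classical values for a uniform sample, and Theorems 1 and 2 apply. \hfill Q.E.D.

\medskip
We turn to the converse. Let $g$ be any density that is continuous and positive on an open interval and zero elsewhere, and put
$$I(u)=g(G^\leftarrow(u))=\frac1{(\log F_\xi^\leftarrow)'(u)},\qquad 0<u<1 .$$
It is well known that concavity of $I$ implies (L). Indeed, $\log g=\log I(G)$ is then locally Lipschitz on the interval, and its derivative $I'(G)$ is nonincreasing. The next result is the sample form of the necessity part of the Lewis--Thompson theorem. Without (L), two scales are enough to make (\ref{main}) fail as badly as possible.

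\medskip\noindent{\bf Theorem 4.} Suppose that the density of $\log\xi$ is continuous and positive on an open interval, zero elsewhere, and not log-concave. Then there are $c>1$, $x>0$ and $0<p<q<1$ with the following property. For even $n$ let $X_a=\xi_a$ if $a\le n/2$ and $X_a=c\,\xi_a$ otherwise, and put $i=\lceil np\rceil$, $j=\lceil nq\rceil$. Then, as $n\to\infty$,
$$P(R_{i,j}(X)\le x)\to1,\qquad P(R_{i,j}(\boldsymbol\xi)\le x)\to0 .$$

\noindent{\bf Proof:} The function $I$ is continuous and not concave. So there are $u_1<u_2$ in $(0,1)$ whose midpoint $p$ satisfies $I(p)<[I(u_1)+I(u_2)]/2$. Put $y=G^\leftarrow(u_2)$ and $\log c=y-G^\leftarrow(u_1)$, and let
$$\widetilde G(v)=\tfrac12\big[G(v)+G(v-\log c)\big].$$
Then $\widetilde G(y)=p$. Near $y$ the c.d.f.\ $\widetilde G$ has a continuous positive density, and its value at $y$ exceeds $I(p)$. Consequently, for $q>p$ close enough to $p$, there is an $x$ with
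$$\widetilde G^\leftarrow(q)-\widetilde G^\leftarrow(p)<x<G^\leftarrow(q)-G^\leftarrow(p),$$
and both c.d.fs.\ are strictly increasing near the quantiles involved. By the Glivenko--Cantelli theorem, applied to each half of the sample, the empirical c.d.f.\ of the $\log X_a$ converges to $\widetilde G$. That of the $\log\xi_a$ converges to $G$. Hence $R_{i,j}(X)$ and $R_{i,j}(\boldsymbol\xi)$ converge in probability to the two quantile differences above. \hfill Q.E.D.

\section{PARETO AND RELATED CASES}

In this section $F_\alpha$, $\alpha>0$, is one of the four families named in \cite{JS}. Each has a regularly varying tail with index $-\alpha$. With $\tau=-\log(1-u)$, their quantile functions and functions $I$ are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Family & $F_\alpha^\leftarrow(u)$ & $I_\alpha(u)$\\
\hline
Pareto & $(1-u)^{-1/\alpha}$ & $\alpha(1-u)$\\
Fr\'echet & $(-\log u)^{-1/\alpha}$ & $-\alpha u\log u$\\
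Log-logistic & $[u/(1-u)]^{1/\alpha}$ & $\alpha u(1-u)$\\
Hill-horror & $\tau\,(1-u)^{-1/\alpha}$ & $(1-u)\,\alpha\tau/(\alpha+\tau)$\\
\hline
\end{tabular}
\end{center}

All four functions $I_\alpha$ are concave. For the last one put $\kappa(\tau)=\alpha\tau/(\alpha+\tau)$; then $I_\alpha''(u)=[\kappa''(\tau)-\kappa'(\tau)]/(1-u)<0$. Thus (L) holds. Moreover $I_\alpha$ increases with $\alpha$, and the logarithm of a quantile ratio is $\int_p^q du/I_\alpha(u)$. Therefore $F_{\alpha'}\ge_*F_\alpha$ whenever $\alpha'\le\alpha$.

Let $\Theta$ be a nondecreasing Borel function of $D_i$ for some fixed $i$. Examples are $R_{i,j}$ with $j>i$, $Q_{k,s}$, and the Hill and t-Hill estimators. Fix $\beta\in(0,1)$ and let $c(\alpha)$ be the $\beta$-quantile of $\Theta$ for an i.i.d.\ sample of size $n$ from $F_\alpha$. The lower confidence bound of the i.i.d.\ theory is
$$\underline\alpha=\inf\{\alpha'>0:\ c(\alpha')\le\Theta(X)\}.$$
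The next corollary shows that it needs no correction for heterogeneity.

\medskip\noindent{\bf Corollary 3.} Suppose that, conditionally on some $\sigma$-field, $X_1,\dots,X_n$ are independent with laws larger than $F_\alpha$ in the star order. This includes $X_a=\sigma_a\xi_a$, where the $\xi_a$ are i.i.d.\ from $F_\alpha$ and the vector of scales is independent of $\boldsymbol\xi$.
\begin{description}
\item[i)] For every $n\ge2$, $P(\underline\alpha\le\alpha)\ge1-\beta$.
\item[ii)] In the first three families, let $\Theta$ be $R_{i,j}$, $i<j$, or the Hill estimator. Then $\underline\alpha=c(1)/\Theta(X)$, and i) is an equality for i.i.d.\ samples from $F_\alpha$.
\item[iii)] In the Pareto case with $n=(s+1)k-1$, we have $\E Q_{k,s}\ge1/\alpha$ and
$$P\Big(\alpha\ge\frac{-\log b}{(H_{ks-1}-H_{k-1})\,Q_{k,s}}\Big)\ge1-\beta,$$
where $b$ is the $(1-\beta)$-quantile of the Beta$(k,(s-1)k)$ distribution.
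\end{description}

\noindent{\bf Proof:} By Corollary 1 i),
$$P(\Theta(X)\ge c(\alpha))\ge P(\Theta(\boldsymbol\xi)\ge c(\alpha))\ge1-\beta,$$
and $\Theta(X)\ge c(\alpha)$ implies $\underline\alpha\le\alpha$. This proves i). In ii), $\alpha\Theta(\boldsymbol\xi)$ is positive and has a continuous law that does not depend on $\alpha$, so $c(\alpha)=c(1)/\alpha$ and both claims follow. For iii) we use Theorem 3 of \cite{JS}. It states that for an i.i.d.\ Pareto sample $e^{-\alpha R_{i,j}}$ is Beta$(n-j+1,j-i)$ distributed and $\E R_{i,j}=(H_{n-i}-H_{n-j})/\alpha$. Take $i=k$ and $j=ks$, and apply i), ii) and Corollary 1 i). \hfill Q.E.D.

\medskip
For $\Theta=R_{i,j}$, the critical value $c(\alpha)$ is the $\beta$-quantile of
$$\int_{U_{(i,n)}}^{U_{(j,n)}}\frac{du}{I_\alpha(u)},$$
where $U_{(i,n)}$ and $U_{(j,n)}$ are uniform order statistics.

The Pareto case could also be derived by a standard hazard rate coupling, since there the star order says that each $\log X_a$ has hazard rate at most $\alpha$. The Pareto bound is valid for the other three families as well, because $I_\alpha(u)\le\alpha(1-u)$. However, with central order statistics it is inconsistent for them. For $s=3$ and $k\to\infty$ it converges to $\alpha/2$ on i.i.d.\ log-logistic data and to about $0.70\,\alpha$ on i.i.d.\ Fr\'echet data. Theorem 1 permits calibration by the true family, and the resulting bounds converge to $\alpha$ on the same data.

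For three of the families the full joint order persists when the indices vary as well as the scales. In particular, the entire Hill plot is then stochastically larger than in the i.i.d.\ case.

\medskip\noindent{\bf Corollary 4.} In the Pareto, Fr\'echet or log-logistic family, let $\xi$ have law $F_\alpha$. Let $\eta_1,\dots,\eta_n$ be independent, with $\eta_a$ of law $F_{\alpha_a}$ and $\alpha_a\le\alpha$. Then
$$S(\sigma_1\eta_1,\dots,\sigma_n\eta_n)\ge_{st}S(\boldsymbol\xi)$$
for every positive random vector of scales independent of $(\eta_1,\dots,\eta_n)$.

\medskip\noindent{\bf Proof:} We have $\log\eta_a\stackrel d=\gamma\eps_a$ with $\gamma=\alpha/\alpha_a\ge1$. It suffices to write $\gamma\eps_a\stackrel d=\eps_a+Z_a$ with an independent $Z_a$, because $e^{Z_a}$ can then be absorbed into $\sigma_a$ in Corollary 1 ii). This is the known self-decomposability of the exponential, Gumbel and logistic laws; see Shanbhag and Sreehari (1977) \cite{SS}.

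Explicitly, let $E$ be standard exponential and $\gamma>1$. Then $\gamma E\stackrel d=E+Z$, where $Z$ is $0$ with probability $1/\gamma$ and otherwise is a copy of $\gamma E$. Next, $-\gamma\log E\stackrel d=-\log E+\log Z'$, where $Z'$ is positive stable with $\E e^{-tZ'}=\exp(-t^{1/\gamma})$. Finally, a logistic r.v.\ is the difference of two independent Gumbel r.vs. \hfill Q.E.D.

\medskip\noindent{\it Two limitations that cannot be removed}
\medskip

First, with unrestricted scales there is no useful upper confidence bound. In one of the first three families, suppose that a statistic $\overline\alpha$ satisfies $P(\overline\alpha\ge\alpha)\ge1-\beta$ for all $\alpha$ and all fixed scales. Integrate this inequality over i.i.d.\ scales with law $F_{\alpha_0}$, and let $\alpha\to\infty$. Then $\log\xi_a\to0$ in probability. By continuity of translations in $L^1$, the law of the sample converges in total variation to that of an i.i.d.\ sample from $F_{\alpha_0}$. Under the latter law, therefore, $P(\overline\alpha=\infty)\ge1-\beta$.

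Second, the scales cannot be allowed to depend arbitrarily on earlier observations. Take Pareto variables, $n=2$, $t>0$, $\sigma_1=1$ and $\sigma_2=e^{-t}\xi_1$. Then
$$P(R_{1,2}(X)\le t)=1-e^{-2\alpha t}>1-e^{-\alpha t}=P(R_{1,2}(\boldsymbol\xi)\le t).$$

\section{CONCLUSIONS}

Under (L), the i.i.d.\ law of a ratio of two order statistics is a sharp stochastic lower bound over all independent samples whose members dominate $\xi$ in the star order. The same is true of the Hill and t-Hill estimators. Small-sample calculations such as those in \cite{JS} thus give valid lower confidence bounds for $\alpha$ on a large nonparametric class of heterogeneous and conditionally independent data. If the indices differ between observations, the quantity bounded is the largest index. The Pickands and moment estimators are not monotone in the ratios and are not covered.

One question remains open: does $S(X)\ge_{st}S(\boldsymbol\xi)$ hold under the assumptions of Theorem 1 alone? We have proved this for $n\le3$ (Theorem 1 with $i=2$) and in the models of Corollary 1 ii) and Corollary 4. In general, Theorem 2 gives the corresponding inequality for upper orthants.

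\end{document}
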